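# Sharp Recovery Thresholds for Greedy Gromov–Wasserstein Coarsening

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much separation Greedy Pair Coarsening (GPC) needs in order to recover a planted partition. For uniform networks on $N$ nodes, Taveras, Segarra and Uribe proved recovery when rows from different classes are separated in every entry, with separation ratio $\alpha>4+4N/\sqrt{N-1}$. We show that separation in mean square is enough, at the smaller ratio $\sqrt{49N/48+16}$, and that the constant $49/48$ is optimal. Under entrywise separation we find the exact threshold, which is asymptotic to $\sqrt{N/2}$. For classes of equal mass, the ratio $\sqrt2$ then suffices at every network size. Our bounds extend to arbitrary node measures. After a lower-order increase of the ratio, the output of GPC is also the unique network of its size closest to the input in Gromov–Wasserstein distance.

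## 1. Introduction

Graph coarsening replaces a large network by a small one whose nodes stand for groups of original nodes. The Gromov–Wasserstein (GW) distance [2, 3] compares networks of different sizes, so it gives a natural measure of what this replacement loses [4]. Taveras, Segarra and Uribe [1] proposed Greedy Pair Coarsening (GPC), which repeatedly performs the merge of least GW distortion. Their main guarantee [1, Proposition 2] concerns a planted partition in which rows of one class differ by less than $\epsilon$ in every entry, and rows of different classes differ by at least $\alpha\epsilon$ in every entry. It states that GPC recovers the partition if

$$\alpha>4+4N/\sqrt{N-1}.\tag{1}$$

This hypothesis excludes every unweighted graph in which some class contains two different rows. The guarantee also leaves open whether the recovered partition minimizes the distortion. *Our aim is to weaken the hypothesis, find the right ratio, and prove optimality.*

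Greedy pair merging was used earlier for graph summarization by LeFevre and Terzi [5], and Riondato, García-Soriano and Bonchi [6] related the reconstruction error to $k$-means on the rows. The greedy method for $k$-means is Ward's method. Großwendt, Röglin and Schmidt [7] proved that it recovers the optimal clustering when the centers are more than $2+2\sqrt{2\nu}$ cluster radii apart, where $\nu$ bounds the ratio of cluster sizes. Its failure on unbalanced clusters was observed in [8], and size-dependent gaps that force $k$-means optimality appear in [9].

We borrow from [7] the idea of comparing a wrong merge with a merge inside one of the two classes involved. Their theorem does not carry over, however. GPC averages columns as well as rows, so correct merges can erase the difference between two other classes. We show that, for this reason, no bound in terms of $\nu$ alone on the ratio of Euclidean row distances can guarantee recovery by GPC.

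Finding the closest network of a given size, with mass splitting allowed, is the GW sketching or quantization problem [10]. Hard assignments are optimal for conditionally definite weights [11] and nearly optimal for large unweighted graphs [12]. Beier and Eckstein [13] give necessary conditions on minimizers. We give sufficient conditions under which the greedy algorithm returns the global minimizer.

The paper makes three contributions.

1. We prove recovery under mean-square separation, for any node measure, with optimal leading constants.
2. Under the entrywise hypothesis of [1], we replace (1) by the exact threshold. We also locate the squared threshold to within $1$ for every vector of class masses.
3. In both settings, we show that GPC solves the sketching problem exactly, at the same leading-order ratio.

## 2. Preliminaries

**Networks:** A network $G=(V,s,\mu)$ consists of $N$ nodes, weights $s:V\times V\to\mathbb R$, and a probability measure $\mu$ of full support. As in [1, Proposition 2], the input weights are symmetric. Norms and inner products are those of $L^2(\mu)$ for functions and of $L^2(\mu\otimes\mu)$ for kernels. We identify $s$ with the self-adjoint operator $(Sf)(u)=\sum_v s(u,v)f(v)\mu(v)$. The row of $u$ is $r_u=s(u,\cdot)$, and $r_A$ is the $\mu$-average of the rows in a nonempty set $A$.

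**Gromov–Wasserstein Distance:** For a second network $G'=(V',s',\mu')$ and a coupling $\pi$ of $\mu$ and $\mu'$, let

$$\operatorname{dis}^2(\pi)=\sum_{u,v,y,z}\big(s(u,v)-s'(y,z)\big)^2\,\pi(u,y)\,\pi(v,z).$$

Then $d_{GW}(G,G')=\min_\pi\operatorname{dis}(\pi)$.

**Coarsening:** For a partition $\mathcal Q$ of $V$, let $E_{\mathcal Q}$ be the orthogonal projection that averages a function over each block. The coarsened network $G_{\mathcal Q}$ has the blocks as nodes, their masses as its measure, and the block averages of $s$ as weights. Its canonical coupling sends each node to its block and has squared distortion

$$F(\mathcal Q)=\|S-S_{\mathcal Q}\|^2,\qquad S_{\mathcal Q}=E_{\mathcal Q}SE_{\mathcal Q}.$$

Write $D_{\mathcal Q}(A,B)$ for the increase in $F$ caused by merging $A,B\in\mathcal Q$. GPC starts from singletons and merges a pair of least cost $D_{\mathcal Q}$ until $M$ blocks remain.

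**Separation:** Fix a partition $\mathcal P=\{P_1,\dots,P_M\}$ with $2\le M<N$. We call its blocks *classes*, order their masses as $p_1\le\dots\le p_M$, and put $\nu=p_M/p_1$. For $\alpha>0$, we call $\mathcal P$ *entrywise* or *mean-square $\alpha$-separated* if the corresponding line below holds for some $\epsilon>0$.

| | $u,v$ in one class | $u,v$ in different classes |
|---|---|---|
| entrywise | $\max_z\lvert s(u,z)-s(v,z)\rvert<\epsilon$ | $\min_z\lvert s(u,z)-s(v,z)\rvert\ge\alpha\epsilon$ |
| mean-square | $\lVert r_u-r_v\rVert<\epsilon$ | $\lVert r_u-r_v\rVert\ge\alpha\epsilon$ |

The first line is the hypothesis of [1]. It implies the second with the same $\alpha$.

## 3. Recovery Thresholds for Gromov–Wasserstein Coarsening

We say that GPC *recovers* $\mathcal P$ if it returns $\mathcal P$ however ties are broken. We call $\mathcal P$ *GW-optimal* if, among all networks with at most $M$ nodes and all couplings, the distortion is minimized only by $G_{\mathcal P}$ with its canonical coupling, up to relabeling. In that case $\mathcal P$ is the unique best coarsening to $M$ nodes, $G_{\mathcal P}$ is the unique best sketch, and $d_{GW}^2(G,G_{\mathcal P})=F(\mathcal P)$. All proofs are in the appendices.

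### 3.1 Mean-Square Separation

The governing quantity is

$$\tau=\frac1{2p_1}+\frac{25}{48}\,\nu .$$

Its first term accounts for separation lost when columns are averaged. Its second accounts for the cost of assembling a heavy class.

**Proposition 1.** *Let $\mathcal P$ be mean-square $\alpha$-separated.*

*(a) If $\alpha^2\ge\max\{\tau+1,\ \frac1{2p_1}+17\}$, then GPC recovers $\mathcal P$. For uniform $\mu$, it suffices that $\alpha^2\ge\frac{49}{48}N+16$.*

*(b) If $\alpha^2\ge\tau+4\sqrt{\nu+3}+9$, then GPC recovers $\mathcal P$ and $\mathcal P$ is GW-optimal.*

Since $\sqrt{49N/48+16}<4+4N/\sqrt{N-1}$, part (a) weakens both the hypothesis and the ratio in (1), for every $N$. Neither coefficient in $\tau$ can be reduced, even if GPC is replaced by exact minimization of $F$.

**Proposition 2.** *Let $M\ge3$, $p_1=p_2$, and $p_l\le\frac23p_M$ for $3\le l<M$. Whenever $\alpha^2<\tau-1$, some network has a mean-square $\alpha$-separated partition $\mathcal P$ with these masses for which GPC returns a partition $\mathcal Q$ with $F(\mathcal Q)<F(\mathcal P)$. If $N=24k+2$ with $k\ge1$, the same failure occurs on a uniform $N$-node network whenever $\alpha^2<\frac{49}{48}(N-2)$.*

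For these masses, the squared recovery threshold is therefore $\tau+O(1)$, and it lies in $[\tau-1,\tau+1]$ when $\nu\ge31$. The squared optimality threshold is $\tau+O(\sqrt\tau)$.

The choice $p_1=\dots=p_{M-1}=\frac23p_M$ gives $\tau-1>M/2$. Thus GPC can fail at ratio $\sqrt{M/2}$ on nearly balanced classes, whereas Ward's method needs only a constant ratio [7].

### 3.2 Entrywise Separation

Entrywise separation survives the averaging of columns within classes. Bounded imbalance then gives a constant ratio.

**Proposition 3.** *Let $\mathcal P$ be entrywise $\alpha$-separated.*

*(a) If $\alpha^2\ge\max\{2,\ \frac{\nu}{2(1-p_1)}\}$, then GPC recovers $\mathcal P$. In particular, $\alpha\ge\sqrt2$ suffices when $\nu\le3$.*

*(b) If $\alpha^2\ge\max\{4,\ \frac\nu2+3\}$, then GPC recovers $\mathcal P$ and $\mathcal P$ is GW-optimal.*

The *entrywise threshold* of a family of partitioned networks is the infimum of the $\alpha$ for which GPC recovers every entrywise $\alpha$-separated member.

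**Proposition 4.** *(a) For uniform networks on $N\ge7$ nodes, the entrywise threshold $\alpha_N$ is attained and satisfies*

$$\alpha_N^2=\frac{N(N-2)}{2(N-1)}\quad(N\text{ even}),\qquad \alpha_N^2=\frac{N(N-3)}{2(N-2)}\quad(N\text{ odd}).$$

*(b) Let $\alpha_*$ be the entrywise threshold for all networks with class masses $p_1,\dots,p_M$. If $p_1=p_2$ or $\nu\le4(1-p_1)$, then $\alpha_*^2$ equals the bound in Proposition 3(a). For arbitrary masses,*

$$\Theta\le\alpha_*^2\le\Theta+p_M,\qquad \Theta=\max\Big\{2,\ \frac{(1+\nu)^2}{4\nu},\ \frac{p_M}{4}\Big(\frac1{p_1}+\frac1{p_2}\Big)\Big\}.$$

The proof of (1) in [1] uses node masses of at least $1/N$, so we read (1) as a statement about the uniform measure. Some restriction on the measure is necessary: for $M=3$ and $p_1=p_2\to0$, the construction in Appendix A.4 defeats any fixed $\alpha$ with four nodes.

## 4. Numerical Comparison

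**Size of the Ratios:** The table evaluates the sufficient ratios for uniform networks, rounded to one decimal.

| Guarantee | Separation | $N=10^2$ | $N=10^3$ | $N=10^4$ |
|---|---|---|---|---|
| [1, Proposition 2] | entrywise | 44.2 | 130.6 | 404.0 |
| Proposition 1(a) | mean-square | 10.9 | 32.2 | 101.1 |
| Proposition 4(a) | entrywise | 7.0 | 22.3 | 70.7 |
| Proposition 3(a), $\nu\le3$ | entrywise | $\sqrt2$ | $\sqrt2$ | $\sqrt2$ |

**Unweighted Graphs:** Take $M$ disjoint cliques of equal size, with loops and uniform measure. Let an adversary symmetrically flip at most $\delta N$ adjacency entries in each row. Squared row distances are then at most $2\delta$ within cliques and at least $2/M-2\delta$ between them. If $\delta\le 2/(M(M+38))$, Proposition 1(b) shows that GPC recovers the cliques and returns the best $M$-node sketch.

## 5. Discussion

In both separation models, the worst-case ratio needed by GPC agrees to leading order with the ratio needed by exact minimization of the distortion. The thresholds thus describe the GW objective itself. They are not limits on identifying $\mathcal P$, which single linkage on the rows does as soon as $\alpha\ge1$.

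We have not determined the mean-square threshold for masses outside Proposition 2, nor whether the term $4\sqrt{\nu+3}$ in Proposition 1(b) can be replaced by a constant. Directed networks also remain to be treated.

## Appendix A. Proofs of the Propositions

When proving sufficiency we rescale so that $\epsilon=1$. Each proposition is proved first, followed by the lemmas it introduces.

For disjoint sets $A,B$ of masses $a,b>0$, put

$$\gamma_{AB}=\frac{2ab}{a+b},\qquad h_{AB}=\sqrt{\frac{\gamma_{AB}}2}\,\Big(\frac{\mathbf 1_A}{a}-\frac{\mathbf 1_B}{b}\Big).$$

Then $\|h_{AB}\|=1$ and $Sh_{AB}=\sqrt{\gamma_{AB}/2}\,(r_A-r_B)$. The number $\gamma_{AB}$ increases with each mass, and

$$\min\{a,b\}\le\gamma_{AB}\le\min\{(a+b)/2,\ 2a(1-a)\}.$$

A *state* is a partition $\mathcal Q\ne\mathcal P$ that refines $\mathcal P$. Following [1], two of its blocks are *consistent* if they lie in one class. Every state has a consistent pair. Mean rows within a class are at distance less than $1$, so Lemma 1(ii) below gives, for each consistent pair,

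$$D_{\mathcal Q}(C,C')<\gamma_{CC'}\le\min\{p_M/2,\ 2\mu(C)(1-\mu(C))\}.\tag{2}$$

To prove recovery, it suffices to show that in every state each inconsistent pair costs strictly more than some consistent pair. By induction the output then refines $\mathcal P$, and since it has $M$ blocks it equals $\mathcal P$.

For any partition $\mathcal Q$, a *$\mathcal Q$-pair* $(X,X')$ is drawn by choosing a block with probability equal to its mass, and then two independent nodes from $\mu$ conditioned on that block. Let $t(\mathcal Q'\mid\mathcal Q)$ be the probability that these nodes lie in different blocks of $\mathcal Q'$.

### A.1 Proof of Proposition 1

For a unit vector $h$ and a nonempty subset $C$ of a class, let $v_C(h)$ be the variance of $\langle r_X,h\rangle$ when $X$ is drawn from $\mu$ conditioned on $C$. This variable ranges over an interval of length less than $1$, so

$$\xi_C(h):=\tfrac14-v_C(h)\in[0,\tfrac14].$$

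For a refinement $\mathcal R$ of $\mathcal P$, define

$$\Xi_{\mathcal R}(h)=\sum_{C\in\mathcal R}\mu(C)\xi_C(h),\qquad \Xi_{\mathcal R}=\min_{\|h\|=1}\Xi_{\mathcal R}(h),\qquad \Lambda_{\mathcal R}=\alpha^2-1-\frac1{2p_1}+\frac{2\Xi_{\mathcal R}}{p_1}.$$

The quantity $\Xi$ will appear both in the lower bound for wrong merges and in the upper bound for correct ones. Its cancellation gives the sharp constant.

**Part (a).** Let $A,B$ be inconsistent blocks of a state $\mathcal Q$, with $a=\mu(A)\le\mu(B)$.

Suppose first that $A$ is not a whole class, so it is consistent with another block $A'$. Since $\Lambda_{\mathcal Q}\ge16$, Lemma 2(ii) gives $\|E_{\mathcal Q}(r_A-r_B)\|>2$. By Lemma 1(ii) and (2),

$$D_{\mathcal Q}(A,B)>2\gamma_{AB}\ge2a>D_{\mathcal Q}(A,A').$$

Suppose next that $A$ is a class, so $\gamma_{AB}\ge p_1$. With $h=h_{AB}$, Lemmas 1(ii) and 2(i) give

$$D_{\mathcal Q}(A,B)\ge\|E_{\mathcal Q}Sh\|^2>\frac{p_1\tau}{2}-\frac14+\Xi_{\mathcal Q}(h)=\frac{25}{96}p_M+\Xi_{\mathcal Q}(h).$$

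For any consistent pair $C,C'$, Lemma 3 with both sets marked gives

$$D_{\mathcal Q}(C,C')\le\gamma_{CC'}\|r_C-r_{C'}\|^2\le\frac{25}{96}p_M+\Xi_{\mathcal Q}(h).$$

This proves recovery. For uniform $\mu$ we have $1/p_1\le N$ and $\nu\le N$, so both terms of the maximum in (a) are at most $\frac{49}{48}N+16$.

**Part (b).** The hypothesis gives $\alpha^2\ge\tau+17$, so (a) applies. By Lemma 6 in Appendix B, it remains to prove $F(\mathcal Q)>F(\mathcal P)$ for every partition $\mathcal Q\ne\mathcal P$ with at most $M$ blocks.

Let $\mathcal R$ be the common refinement of $\mathcal P$ and $\mathcal Q$, and let $t=t(\mathcal P\mid\mathcal Q)$, which is positive by Lemma 4. The rows of $S_{\mathcal R}$ are $\bar r_u=E_{\mathcal R}r_C$ for $u\in C\in\mathcal R$. Put $W=\mathbb E\|\bar r_X-\bar r_{X'}\|^2$ for a $\mathcal P$-pair $(X,X')$, and let $\eta<1$ be the largest distance between two rows of one class. The rows $\bar r_X,\bar r_{X'}$ are at distance at most $\eta$, and they coincide unless $\mathcal Q$ separates $X$ from $X'$. Hence Lemma 1(i) gives

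$$F(\mathcal P)-F(\mathcal R)\le W\le\eta^2\,t(\mathcal Q\mid\mathcal P).\tag{3}$$

Set $Z=2W/t$. We claim that

$$Z\le\nu+3\qquad\text{and}\qquad Z\le\frac{2\Xi_{\mathcal R}}{p_1}+\frac{25}{48}\nu+4.\tag{4}$$

The first bound follows from (3) and Lemma 4. If $t<p_1$, these also give $Z\le4$, and hence the second bound. If $t\ge p_1$, apply Lemma 3 in each class, using the marking from Lemma 4 and a vector $h$ attaining $\Xi_{\mathcal R}$. Since $E_{\mathcal R}$ is a contraction,

$$W\le\Xi_{\mathcal R}+\sum_ip_i\Big(\frac{25}{96}(k_i-1)_++2\theta_i\Big)\le\Xi_{\mathcal R}+\Big(\frac{25}{96}\nu+2\Big)t.$$

Multiplying by $2/t$ and using $t\ge p_1$ completes the proof of (4).

The hypothesis and (4) now yield

$$\Lambda_{\mathcal R}\ge\frac{2\Xi_{\mathcal R}}{p_1}+\frac{25}{48}\nu+4\sqrt{\nu+3}+8\ge Z+4\sqrt Z+4=(\sqrt Z+2)^2.$$

By Lemma 2(ii), $\|\bar r_u-\bar r_v\|^2>Z$ whenever $u,v$ lie in different classes. A $\mathcal Q$-pair does so with probability $t$. Lemma 1(i) and (3) therefore give

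$$F(\mathcal Q)-F(\mathcal R)>tZ/2=W\ge F(\mathcal P)-F(\mathcal R).\qquad\blacksquare$$

The factor-two estimate in the next lemma is a form of the comparison with row clustering used in [6].

**Lemma 1.** *(i) Let $\mathcal R$ refine $\mathcal Q$, and let $S_{\mathcal R}$ have kernel $\bar s$ and rows $\bar r_u$. For independent $\mathcal Q$-pairs $(X,X')$ and $(Y,Y')$,*

$$F(\mathcal Q)-F(\mathcal R)=\tfrac12\,\mathbb E\big(\bar s(X,Y)-\bar s(X',Y')\big)^2,$$

*and this number lies between $\frac12\mathbb E\|\bar r_X-\bar r_{X'}\|^2$ and $\mathbb E\|\bar r_X-\bar r_{X'}\|^2$.*

*(ii) For distinct $A,B\in\mathcal Q$ and $h=h_{AB}$, we have $D_{\mathcal Q}(A,B)=2\|E_{\mathcal Q}Sh\|^2-\langle h,Sh\rangle^2$. Consequently,*

$$\tfrac12\gamma_{AB}\|E_{\mathcal Q}(r_A-r_B)\|^2=\|E_{\mathcal Q}Sh\|^2\le D_{\mathcal Q}(A,B)\le\gamma_{AB}\|r_A-r_B\|^2.$$

*Proof.* Write $E=E_{\mathcal Q}$. Block averaging of kernels is an orthogonal projection, so $F(\mathcal Q)-F(\mathcal R)=\|S_{\mathcal R}-ES_{\mathcal R}E\|^2$. This is the expected variance of $\bar s(X,Y)$ given the two blocks, which proves the identity in (i).

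Next, $S_{\mathcal R}-ES_{\mathcal R}E$ is the orthogonal sum of $(I-E)S_{\mathcal R}$ and $ES_{\mathcal R}(I-E)$. The first has squared norm $\frac12\mathbb E\|\bar r_X-\bar r_{X'}\|^2$. Since $S_{\mathcal R}$ is symmetric, the norm of the second is no larger.

For (ii), the merge replaces $E$ by $E-h\otimes h$. In an orthonormal basis of the range of $E$ containing $h$, it deletes the row and column of $S_{\mathcal Q}$ indexed by $h$. Summing the squares of the deleted entries gives the identity. The bounds follow from $|\langle h,Sh\rangle|\le\|ESh\|\le\|Sh\|$. ∎

**Lemma 2.** *Let $\mathcal P$ be mean-square $\alpha$-separated, let $\mathcal R$ refine $\mathcal P$, and let $A\subseteq P_i$ and $B\subseteq P_j$ be nonempty, with $i\ne j$.*

*(i) For $h=h_{AB}$, we have $\|E_{\mathcal R}Sh\|^2>\frac12\gamma_{AB}(\alpha^2-1)-\frac14+\Xi_{\mathcal R}(h)$.*

*(ii) If $\Lambda_{\mathcal R}\ge0$, then $\|E_{\mathcal R}(r_A-r_B)\|>\sqrt{\Lambda_{\mathcal R}}-2$.*

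*Proof.* For a subset $C$ of a class, let $V_C$ be the mean of $\|r_u-r_C\|^2$ over $C$. It is half the mean squared distance between two independent rows of $C$, so $V_C<\frac12$. For independent nodes $X,Y$ drawn from two such sets $C,C'$,

$$\mathbb E\|r_X-r_Y\|^2=\|r_C-r_{C'}\|^2+V_C+V_{C'}.\tag{5}$$

Thus $\|r_A-r_B\|^2>\alpha^2-1$. Since $(Sh)(u)=\langle r_u,h\rangle$, we also have

$$\|Sh\|^2-\|E_{\mathcal R}Sh\|^2=\sum_{C\in\mathcal R}\mu(C)v_C(h)=\tfrac14-\Xi_{\mathcal R}(h).$$

This proves (i).

Now apply (i) to the whole classes $P_i,P_j$. As $\gamma_{P_iP_j}\ge p_1$ and $\Xi_{\mathcal R}\le\frac14$, we obtain

$$\|E_{\mathcal R}(r_{P_i}-r_{P_j})\|^2>\alpha^2-1-\frac2{p_1}\Big(\frac14-\Xi_{\mathcal R}\Big)=\Lambda_{\mathcal R}.$$

Part (ii) follows because $\|r_A-r_{P_i}\|<1$ and $\|r_B-r_{P_j}\|<1$. ∎

**Lemma 3.** *Let $C_1,\dots,C_n$ be disjoint nonempty subsets of one class, with total mass $m$, and put $x_j=\mu(C_j)/m$. Mark any $k\ge0$ of them, and let $\theta$ be the sum of the unmarked $x_j$. For every unit vector $h$,*

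$$m\sum_{j,l}x_jx_l\|r_{C_j}-r_{C_l}\|^2\le\sum_j\mu(C_j)\xi_{C_j}(h)+m\Big(\frac{25}{96}(k-1)_++2\theta\Big).$$

*Proof.* Write $\xi_j=\xi_{C_j}(h)$. By (5) and $V_C\ge v_C(h)$, we have $\|r_{C_j}-r_{C_l}\|^2\le\frac12+\xi_j+\xi_l$. Summing over $j\ne l$ and using $0\le\xi_j\le\frac14$ gives

$$\sum_{j,l}x_jx_l\|r_{C_j}-r_{C_l}\|^2-\sum_jx_j\xi_j\le\sum_jx_j\Big(\frac{1-x_j}2+(1-2x_j)\xi_j\Big)\le\sum_j\psi(x_j),$$

where

$$\psi(x)=\begin{cases}\frac34x-x^2,&0\le x\le\frac12,\\[2pt] \frac12x(1-x),&\frac12\le x\le1.\end{cases}$$

This continuous function satisfies $\psi(x)\le\frac34x$ and $\psi(x)\le\frac9{64}$, and its slope is at least $-\frac12$.

On a probability vector with $k\ge1$ entries, the sum of $\psi$ is at most $\frac{25}{96}(k-1)$. Indeed, for $k=1$ it is $0$. For $k=2$, with smaller entry $x$, it equals $\frac54x-\frac32x^2\le\frac{25}{96}$. For $k\ge3$ it is at most $\frac{9k}{64}\le\frac{25}{96}(k-1)$.

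If no set is marked, then $\sum_j\psi(x_j)\le\frac34\le2\theta$. Otherwise, delete the unmarked entries and add $\theta$ to one marked entry. This lowers the sum by at most $\frac34\theta+\frac12\theta\le2\theta$ and leaves a probability vector with $k$ entries. ∎

**Lemma 4.** *Let $\mathcal Q\ne\mathcal P$ have at most $M$ blocks, let $\mathcal R$ be their common refinement, and put $t=t(\mathcal P\mid\mathcal Q)$. Then $t>0$. One can mark blocks of $\mathcal R$ so that, if $P_i$ contains $k_i$ marked blocks and has unmarked mass $p_i\theta_i$, then*

$$\sum_ip_i\theta_i\le t,\qquad\sum_i(k_i-1)_+\le t/p_1.$$

*Moreover, $t(\mathcal Q\mid\mathcal P)\le\beta t$ with $\beta=\max\{2,1+\nu/2\}$. If $t<p_1$, then $t(\mathcal Q\mid\mathcal P)\le2t$.*

*Proof.* If $t=0$, then $\mathcal Q$ refines $\mathcal P$, and counting blocks gives $\mathcal Q=\mathcal P$. Hence $t>0$.

In each block of $\mathcal Q$, mark one heaviest intersection with a class. If the classes occupy fractions $y_i$ of that block, then $1-\max_iy_i\le1-\sum_iy_i^2$. Averaging over blocks shows that the unmarked mass $e=\sum_ip_i\theta_i$ is at most $t$.

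Let $e_0\le e$ be the total mass of the classes with $k_i=0$. Since $\sum_ik_i\le M$,

$$\sum_i(k_i-1)_+\le\#\{i:k_i=0\}\le e_0/p_1.$$

If $k_i\ge1$, Cauchy–Schwarz bounds the probability that $\mathcal Q$ separates two independent nodes of $P_i$ by

$$1-\frac{(1-\theta_i)^2}{k_i}\le\frac{k_i-1}{2}+2\theta_i.$$

Bounding this probability by $1$ when $k_i=0$, we obtain

$$t(\mathcal Q\mid\mathcal P)\le e_0+\frac\nu2e_0+2(e-e_0)\le\beta t.$$

If $t<p_1$, then $e_0=0$, and the middle expression is at most $2t$. ∎

### A.2 Proof of Proposition 2

**The network.** Let $P_1=\{u\}$ and $P_2=\{v\}$. For $3\le l<M$, let $P_l=\{x_l,y_l\}$ have two equal masses. Let $P_M=\{x_M,y_M,z\}$ have masses $(7,7,10)\,p_M/24$, and put $K=\{x_M,y_M\}$. The functions

$$h=h_{uv},\qquad g=h_{Kz},\qquad f_l=h_{x_ly_l},\qquad e_l=\mathbf 1_{P_l}/\sqrt{p_l}\qquad(3\le l\le M)$$

are orthonormal. Write $f\vee f'=f\otimes f'+f'\otimes f$ and define

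$$S=\lambda\,h\otimes h+\sum_{l\ge3}b_l\,h\vee f_l+\kappa\,e_M\vee g+L\sum_{l\ge3}e_l\otimes e_l.$$

Here $L$ is large, and the other parameters are positive with

$$b_l^2=\frac{p_l}4\ \ (l<M),\qquad b_M^2=\frac{7p_M}{48},\qquad\kappa^2=\frac{35p_M}{192},\qquad\frac{p_M}3<\lambda^2<\frac{35p_M}{96}.$$

**Separation.** We have $Sf_l=b_lh$ and $\gamma_{x_ly_l}=2b_l^2$, so $r_{x_l}-r_{y_l}=h$. Likewise $Sg=\kappa e_M$ and $\gamma_{Kz}=\frac{35}{72}p_M$, so $r_K-r_z=\frac{\sqrt3}2e_M$. Thus any two distinct rows of one class are at distance exactly $1$. As $\lambda^2$ increases to $\frac{35}{96}p_M$,

$$\|r_u-r_v\|^2=\frac2{p_1}\Big(\lambda^2+\sum_lb_l^2\Big)\longrightarrow\frac2{p_1}\Big(\frac{49}{96}p_M+\frac{1-2p_1-p_M}4\Big)=\tau-1.$$

Fix $\lambda$ so that this squared distance exceeds $\alpha^2$.

If $A\subseteq P_l$ with $l\ge3$, and $B$ lies in another class, then $\langle r_A-r_B,e_l\rangle=L/\sqrt{p_l}+O(1)$. Since $E_{\mathcal Q}e_l=e_l$ in every state, the distances and merge costs of all such pairs tend to infinity with $L$. For large $L$ and $\epsilon$ slightly above $1$, the partition is therefore mean-square $\alpha$-separated.

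**The run of GPC.** Consider a state in which only pairs $\{x_l,y_l\}$ have been merged. Lemma 1(ii) gives the following costs for the remaining candidates.

| Pair | Cost |
|---|---|
| $x_l,y_l$ | $2b_l^2\le p_M/3$ |
| $x_M,z$ or $y_M,z$ | $\frac{35}{102}p_M>p_M/3$ |
| $K,z$ | $\frac{35}{96}p_M$ |
| $u,v$ | $\lambda^2+2\sum b_l^2$, summed over unmerged pairs $x_l,y_l$ |

GPC therefore merges all pairs $\{x_l,y_l\}$ first, which leaves $M+1$ blocks. Merging $K$ with $z$ would now produce $\mathcal P$, at cost $\frac{35}{96}p_M$. Merging $u$ with $v$ costs only $\lambda^2$. GPC chooses the latter and ends with a smaller value of $F$.

**Uniform measure.** Take $M=3$, $N=24k+2$ and $p_1=p_2=1/N$, so that $\tau-1=\frac{49}{48}(N-2)$. Replace each node of mass $j/N$ by $j$ identical copies of mass $1/N$. As long as only copies of a common node have been merged, $E_{\mathcal Q}$ fixes all rows. By Lemma 1(ii), merges of such copies then cost zero and all other merges have positive cost. GPC first reassembles the weighted network and then proceeds as above. ∎

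### A.3 Proof of Proposition 3

Let $\phi(t)=t\max\{1-t,\frac12\}$, which is increasing on $[0,1]$. Merging inconsistent blocks $A,B$ of a state $\mathcal Q$ gives a partition $\mathcal Q'$ with $t(\mathcal P\mid\mathcal Q')=\gamma_{AB}\le\frac12$. Lemma 5 therefore gives

$$D_{\mathcal Q}(A,B)\ge\alpha^2\phi(\gamma_{AB})\ge\alpha^2a(1-a),\qquad a=\mu(A)\le\mu(B).\tag{6}$$

**Part (a).** If $A$ is not a class, then (2), (6) and $\alpha^2\ge2$ show that merging $A$ with a consistent block is strictly cheaper. If $A$ is a class, then $D_{\mathcal Q}(A,B)\ge\alpha^2p_1(1-p_1)\ge p_M/2$, and every consistent merge is strictly cheaper by (2). The claim for $\nu\le3$ follows from

$$\frac{\nu}{2(1-p_1)}=\frac\nu2+\frac{p_M}{2(1-p_1)}\le\frac{\nu+1}2.$$

**Part (b).** The last inequality shows that (a) applies. Take $\mathcal Q,\mathcal R,t$ as in the proof of Proposition 1(b). By (3) and Lemma 4,

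$$F(\mathcal P)-F(\mathcal R)<\min\{1,\beta t\}.$$

The number $\beta^2/(\beta-1)$ equals $4$ for $\nu\le2$ and $\nu/2+2+2/\nu$ otherwise, so it is at most $\alpha^2$. For $t\le1/\beta$ this gives $\alpha^2\phi(t)\ge\alpha^2t(1-1/\beta)\ge\beta t$. For $t\ge1/\beta$, monotonicity gives $\alpha^2\phi(t)\ge1$. Hence Lemma 5 yields

$$F(\mathcal Q)-F(\mathcal R)\ge\min\{1,\beta t\}>F(\mathcal P)-F(\mathcal R).$$

Lemma 6 completes the proof. ∎

**Lemma 5.** *Let $\mathcal P$ be entrywise $\alpha$-separated with $\alpha\ge1$. If $\mathcal R$ refines both $\mathcal P$ and $\mathcal Q$, and $t=t(\mathcal P\mid\mathcal Q)$, then $F(\mathcal Q)-F(\mathcal R)\ge\alpha^2\phi(t)$.*

*Proof.* For $i\ne j$, consider $s(u,z)-s(v,z)$ on $P_i\times P_j\times P_k$. Its absolute value is at least $\alpha\ge1$. Changing one argument within its class changes it by less than $2$, where for $z$ we use the symmetry of $s$. Its sign is therefore constant. Averaging over blocks of $\mathcal R$ shows that $\bar s(u,z)-\bar s(v,z)$ has the same sign and absolute value at least $\alpha$. The lower bound in Lemma 1(i) now gives $F(\mathcal Q)-F(\mathcal R)\ge\alpha^2t/2$.

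For the other bound, take independent $\mathcal Q$-pairs and put

$$U=\bar s(X,Y)-\bar s(X',Y'),\qquad U'=\bar s(X,Y')-\bar s(X',Y).$$

Condition on the event that $X,X'$ lie in different classes while $Y,Y'$ lie in one class. It has probability $t(1-t)$. On this event the constancy of sign gives $|U+U'|\ge2\alpha$, so $U^2+U'^2\ge2\alpha^2$. Exchanging $Y$ and $Y'$ shows that $U$ and $U'$ have the same conditional law. Thus $U^2$ has conditional mean at least $\alpha^2$.

The same holds on the disjoint event in which the two pairs exchange roles. Hence $F(\mathcal Q)-F(\mathcal R)=\frac12\mathbb EU^2\ge\alpha^2t(1-t)$. ∎

### A.4 Proof of Proposition 4

**Upper bounds.** Let $A,B$ be inconsistent blocks of a state, with $\mu(A)\le\mu(B)$. All the claimed bounds have $\alpha^2\ge2$, so the proof of Proposition 3(a) handles the case in which $A$ is not a class. Assume that $A=P_i$. By (2) and (6), it suffices to find a consistent pair $C,C'$ with $\gamma_{CC'}/\phi(\gamma_{AB})\le\alpha^2$.

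For (a), let $\gamma_N$ be the value of $\gamma$ for two sets of $\lfloor(N-2)/2\rfloor$ and $\lceil(N-2)/2\rceil$ nodes. Direct substitution gives $\alpha_N^2=\gamma_N/\phi(1/N)$.

Suppose that $A$ and $B$ are single nodes. They have equal mass, so we may assume that $B$ is also a class. A consistent pair then contains at most $N-2$ nodes, and $\gamma_{CC'}\le\gamma_N$, as required.

Otherwise $\gamma_{AB}\ge\frac4{3N}$, while $\gamma_{CC'}\le\frac{N-1}{2N}$. Thus

$$\frac{\gamma_{CC'}}{\phi(\gamma_{AB})}\le\frac{9N(N-1)}{8(3N-4)}\le\frac{N(N-3)}{2(N-2)}\le\alpha_N^2.$$

The middle inequality is equivalent to $3N^2-25N+30\ge0$, which holds for $N\ge7$.

For (b), if $B$ is a class, every consistent pair satisfies $\gamma_{CC'}/\gamma_{AB}\le\frac{p_M}4(\frac1{p_1}+\frac1{p_2})$. If $B\subsetneq P_j$ has mass $b$, take $C=B$ and let $C'$ be another block in $P_j$. Then

$$\frac{\gamma_{CC'}}{\gamma_{AB}}\le\frac{(p_j-b)(p_i+b)}{p_ip_j}\le\frac{(p_i+p_j)^2}{4p_ip_j}\le\frac{(1+\nu)^2}{4\nu}.$$

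In both cases,

$$\frac{\gamma_{CC'}}{\phi(\gamma_{AB})}=\frac{\gamma_{CC'}}{\gamma_{AB}}+\frac{\gamma_{CC'}}{1-\gamma_{AB}}\le\Theta+p_M.$$

**Lower bounds.** Consider weights $s(z,z')=f(z)+f(z')$. Row differences are constant, so by Lemma 1(ii) the initial merge of $z,z'$ costs $\gamma_{zz'}(f(z)-f(z'))^2$. In the three examples below, $\epsilon=1$, the number $\eta<1$ is close to $1$, and $L$ is large. Unlisted classes are single nodes whose values of $f$ are far from all others. Each example is entrywise $\alpha$-separated. GPC fails whenever merging $u,v$ is strictly cheaper than every consistent first merge.

1. Take $P_1=\{x,u\}$ and $P_2=\{v,y\}$, with $f$ equal to $-\eta,0,\alpha,\alpha+\eta$ on $x,u,v,y$. Let $\mu(u)=\mu(v)=\delta$ be small. Merging $u,v$ costs $\delta\alpha^2$, while the consistent merges cost $2\delta(1-\delta/p_i)\eta^2$ for $i=1,2$. This gives failure for $\alpha^2<2$.

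2. If $\nu>1$, take $P_1=\{u\}$ and $P_M=\{v,y\}$, with $f$ equal to $0,\alpha,\alpha+\eta$ on $u,v,y$. Let $\mu(v)=(p_M-p_1)/2$. This gives failure for $\alpha^2<\gamma_{vy}/\gamma_{uv}=(1+\nu)^2/(4\nu)$.

3. If $M\ge3$, take $P_1=\{u\}$, $P_2=\{v\}$ and $P_M=\{x,y\}$, with $f$ equal to $0,\alpha,L,L+\eta$ on $u,v,x,y$. Let $\mu(x)=\mu(y)$. This gives failure for $\alpha^2<\frac{p_M}4(\frac1{p_1}+\frac1{p_2})$.

When $\nu=1$, the second term of $\Theta$ is below the first. When $M=2$, the third is below the second. Hence $\alpha_*^2\ge\Theta$ in all cases. Example 1 also shows that Proposition 3(a) is exact when $\nu\le4(1-p_1)$, which includes the case $M=2$, $p_1=p_2$.

Finally, let $M\ge3$ and $p_1=p_2$, and add $2\alpha$ to $s(u,u)$ in example 3. Now $r_v-r_u$ equals $-\alpha$ at $u$ and $\alpha$ elsewhere, so separation persists. Since $\langle h_{uv},Sh_{uv}\rangle=p_1\alpha$, merging $u,v$ costs $\alpha^2p_1(1-p_1)$. The only consistent merge still costs $\eta^2\gamma_{xy}$. We therefore obtain failure whenever

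$$\alpha^2<\gamma_{xy}/\phi(p_1),$$

for any division of $p_M$ between $x$ and $y$.

Equal masses give the bound $\nu/(2(1-p_1))$ and complete (b). For (a), take $M=3$ and $p_1=1/N$, and give $x,y$ the masses defining $\gamma_N$. Replacing nodes by copies as in A.2 gives failure on a uniform network for every $\alpha<\alpha_N$. ∎

## Appendix B. From Coarsening to Sketching

A coupling that splits mass becomes a partition once nodes are duplicated. This is the blow-up construction of [14]. It applies here because Propositions 1(b) and 3(b) place no condition on individual node masses.

**Lemma 6.** *Fix $\alpha$, the class masses, and one of the two notions of separation. Suppose that, in every network with these data, $\mathcal P$ uniquely minimizes $F$ among partitions with at most $M$ blocks. Then $\mathcal P$ is GW-optimal in every such network.*

*Proof.* Let $\pi$ couple $G$ with a network $G'=(V',s',\mu')$ of at most $M$ nodes. On the support of $\pi$, equipped with the measure $\pi$, define

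$$\tilde s\big((u,y),(v,z)\big)=s(u,v),\qquad\tilde s'\big((u,y),(v,z)\big)=s'(y,z).$$

Let $\tilde{\mathcal P}$ group the pairs $(u,y)$ by the class of $u$, and let $\tilde{\mathcal Q}$ group them by $y$. In the network with weights $\tilde s$, the partition $\tilde{\mathcal P}$ has the same masses, separation and value of $F$ as $\mathcal P$. The kernel $\tilde s'$ is constant on products of blocks of $\tilde{\mathcal Q}$, so

$$\operatorname{dis}^2(\pi)=\|\tilde S-\tilde S'\|^2=F(\tilde{\mathcal Q})+\|\tilde S_{\tilde{\mathcal Q}}-\tilde S'\|^2\ge F(\tilde{\mathcal P})=F(\mathcal P).$$

Equality forces $\tilde{\mathcal Q}=\tilde{\mathcal P}$ and $\tilde S'=\tilde S_{\tilde{\mathcal P}}$. Up to relabeling, this means that $G'=G_{\mathcal P}$ and that $\pi$ is the canonical coupling. ∎
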